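# DISCRETIZATION OF A GAUSSIAN MATRIX AND THE ISOLATION OF TYPICAL MINIMA OF A BINARY QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**1.** This paper determines what rounding the matrix does to a typical local minimum of the functional

$$E(\mathbf S)=-\tfrac12\sum_{i,j=1}^N s_iA_{ij}s_j,\qquad \mathbf S\in\{\pm1\}^N. \tag{1}$$

Throughout, $A$ is symmetric with zero diagonal, and its elements above the diagonal are independent standard normal variables. This is the Sherrington–Kirkpatrick model without external field. "Typical" means that all local minima are counted with equal weight.

Kryzhanovsky, Kryzhanovsky and Malsagov [1] proposed minimizing such functionals with a matrix of only $2m+1$ gradations. They computed the probability $P$ that rounding reverses a local field. Their final aim was to show that the minima of the original and discretized functionals are close, and they estimated the distance as $d=NP$.

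We prove that for typical minima, and any sufficiently fine grid, the number $NP$ has a different meaning. A minimum stays exactly in place with probability $e^{-NP}+o(1)$. Otherwise it disappears, and the discretized functional has no minimum within distance $\delta N$ of it, where $\delta>0$ does not depend on the grid. This rests on two facts about (1) itself, which we also prove: almost all its minima are isolated at a distance proportional to $N$, and their number has a lognormal limit law.

**2. Discretization procedure.** Fix a step $\Delta\ge0$ and let $a_{ij}$ be the multiple of $\Delta$ nearest to $A_{ij}$, with $a=A$ when $\Delta=0$. Thus $a_{ij}=A_{ij}+e(A_{ij})$, where $e$ is odd, $\Delta$-periodic and bounded by $\Delta/2$. Let $\varepsilon$ be the functional (1) with the matrix $a$.

The *stability* of spin $i$ is $\lambda_i=s_i\sum_jA_{ij}s_j$. A *minimum* of $E$ is a configuration with all $\lambda_i\ge0$, that is, a stable state of the Hopfield network. Minima of $\varepsilon$ are defined in the same way. Let $Z$ be the number of minima of $E$. Distances between configurations are Hamming distances.

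Write $\varphi,\Phi$ for the standard normal density and distribution function. Let $x_0=0.50605\ldots$ solve $x_0=\varphi(x_0)/\Phi(x_0)$, and put

$$b=2x_0^2\approx0.512,\qquad \alpha=\ln\bigl(2\Phi(x_0)\bigr)-\tfrac12x_0^2\approx0.199,$$

$$\sigma^2=-b-\ln(1-b)-\tfrac12\ln(1+b^2)\approx0.089,\qquad \kappa=\frac{x_0}{\sqrt{24\pi}}\approx0.058 .$$

Below, $\delta,\Delta_0,c,C$ are positive absolute constants, and the last two may change from line to line. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *We have $\mathbb EZ=e^{\alpha N+O(1)}$, and $\ln(Z/\mathbb EZ)$ converges in law to a normal variable with mean $-\sigma^2/2$ and variance $\sigma^2$.*

**Theorem 2.** *With high probability, the fraction of minima of $E$ that have another minimum of $E$ within distance $\delta N$ is at most $e^{-c\sqrt N}$.*

**Theorem 3.** *Let $\Delta=\Delta_N\in[0,\Delta_0]$ be any sequence of steps. For a minimum of $E$, let $d$ be its distance to the nearest minimum of $\varepsilon$.*

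*(a) The fraction of minima of $E$ with $d=0$ differs from $\exp(-\kappa N\Delta)$ by a quantity tending to zero in probability.*

*(b) With high probability, the fraction with $0<d\le\delta N$ is at most $e^{-c\sqrt N}$.*

**Theorem 4.** *Let the step $\Delta\in(0,\Delta_0]$ be fixed. With high probability, all but a fraction $e^{-c\Delta N}$ of the minima of $\varepsilon$ are farther than $\delta N$ from every minimum of $E$.*

The quantity $\kappa\Delta$ plays the part of the error $P$; see (16).

**3. A single minimum.** The substitution $A_{ij}\to s_is_jA_{ij}$ preserves the law of $A$ and commutes with rounding. So any fixed configuration may be taken to be $\mathbf 1=(1,\dots,1)$. Its stabilities have variances $N-1$ and covariances $1$. With $N'=N-2$, they can be represented as

$$\lambda_i=\sqrt{N'}\,(x+z_i), \tag{2}$$

where $x\sim\mathcal N(0,1/N')$ and the $z_i\sim\mathcal N(0,1)$ are all independent.

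Let $\Phi_2(x;q)$ be the probability that two standard normal variables with correlation $q$ are both below $x$. It increases with $q$ and is log-concave in $x$. For $|q|<1$ put

$$g(x,q)=-\frac{x^2}2+\frac{1+q}2\ln\Phi_2(x;q),\qquad F(q)=\max_x g(x,q).$$

We have $g_{xx}\le-1$. The function $g(x,0)=-x^2/2+\ln\Phi(x)$ is maximal at $x_0$, where $g_{xx}=-(1+b)$. By Laplace's method, a given configuration is a minimum with probability

$$p_1=\mathbb E\,\Phi(x)^N=\frac{e^{b/2}+o(1)}{\sqrt{1+b}}\,e^{NF(0)}. \tag{3}$$

Hence $\mathbb EZ=2^Np_1=e^{\alpha N+O(1)}$.

Write $\Pr_1$ for probability conditioned on $\mathbf 1$ being a minimum. Under $\Pr_1$ the variable $x$ has Gaussian tails on the scale $N^{-1/2}$ around $x_0$. Given $x$, the ratios $\lambda_i/\sqrt{N'}$ are independent $\mathcal N(x,1)$ variables conditioned to be positive.

We shall use three standard facts about log-concavity.

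- Marginals of a log-concave function are log-concave (Prékopa's theorem).
- A log-concave density on the line with variance $w$ is bounded by $w^{-1/2}$.
- If log-concave laws in a fixed dimension converge weakly to a nondegenerate normal law, then their densities converge uniformly [2].

**4. A pair of minima.** Let $I(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q)$.

**Lemma 1.** *For $|q|<1$, the maximizer of $g(\cdot,q)$ lies within $|q|$ of $x_0$, and*

$$F(q)+F(-q)-2F(0)\le I(q)-q^2/100. \tag{4}$$

*Moreover, $1-2F''(0)=(1-b)(1+b^2)/(1+b)$.*

*Proof.* Write $\Phi_0=\Phi(x_0)=0.69359\ldots$. Mehler's expansion gives

$$R(q):=\frac{\Phi_2(x_0;q)}{\Phi_0^2}=1+\sum_{k\ge1}c_kq^k,\qquad c_k\ge0,\quad c_1=x_0^2,\quad c_2=\tfrac12x_0^4 .$$

The sum of the coefficients is $\bar c=1/\Phi_0-1=0.4417\ldots$. Differentiation gives

$$g_x(x_0,q)=x_0\left[\frac{(1+q)\,\Phi(x_0\rho)}{\Phi_0R(q)}-1\right],\qquad \rho=\sqrt{\frac{1-q}{1+q}}. \tag{5}$$

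Let $q\ge0$. Since $\Phi$ is concave on $[0,\infty)$, it lies between its chord and its tangent:

$$1-\tfrac12(1-\bar c)(1-\rho)\le\Phi(x_0\rho)/\Phi_0\le1-x_0^2(1-\rho).$$

Also $q\le(1+q)(1-\rho)\le2q$ and $1+x_0^2q\le R(q)\le1+\bar cq$. So the bracket in (5) lies between $0$ and $(1-b)q\le q/2$.

At the point $-q$ we have $1\le\Phi(x_0/\rho)/\Phi_0\le1/\rho$ and $\rho\le1-\bar cq\le R(-q)\le1$. There the bracket lies in $[-q,q]$.

Since $g_{xx}\le-1$, these bounds locate the maximizer. They also let us use the inequality $F(q)\le g(x_0,q)+\frac12g_x(x_0,q)^2$. Together with $\ln R\le R-1$, it gives

$$F(q)+F(-q)-2F(0)\le\sum_{k\text{ even}}c_kq^k+\sum_{k\text{ odd}}c_kq^{k+1}+\tfrac58x_0^2q^2\le0.45\,q^2+0.153\,q^4 .$$

Comparison with $I(q)\ge q^2/2+q^4/12+q^6/30$ proves (4).

Finally, at $(x_0,0)$ we have $g_{qq}=x_0^2$ and $g_{xq}=x_0(1-b)$. The last assertion follows from $F''(0)=g_{qq}+g_{xq}^2/(1+b)$. ∎

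Let $p_2(q)$ be the probability that two given configurations with overlap $q=\mathbf S\cdot\mathbf S'/N$ are both minima. Write $\Pr_2$ for probability conditioned on this event.

**Lemma 2.** *If $|q|\le1-4/N$, then $p_2(q)\le Ce^{N(F(q)+F(-q))}$. If $q\to0$ as $N\to\infty$, then*

$$\frac{p_2(q)}{p_1^2}=\frac{e^{-b}+o(1)}{\sqrt{1-b^2}}\;e^{N(F(q)+F(-q)-2F(0))}. \tag{6}$$

*In that case, take any fixed number $r$ of the $2N$ stabilities and divide them by $\sqrt N$. Under $\Pr_2$, their joint density converges uniformly on $(0,\infty)^r$ to $\prod_l\varphi(y_l-x_0)/\Phi_0$.*

*Proof.* Take $\mathbf S=\mathbf 1$. Let $V_\pm$ be the sets where $s_i'=\pm1$, of sizes $n_\pm=N(1\pm q)/2$. Let $u_i$ be the sum of row $i$ over the set containing $i$, and $v_i$ its sum over the other set. The two stabilities of spin $i$ are $u_i\pm v_i$. So the event in question is $\Omega_+\cap\Omega_-$, where

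$$\Omega_\pm=\{u_i\ge|v_i|\text{ for all }i\in V_\pm\}.$$

As in (2), there is a variable $x\sim\mathcal N(0,1/N')$ given which the pairs $(u_i\pm v_i)/\sqrt{N'}$, $i\in V_+$, are independent and normal. They have means $x$, unit variances and correlation $q_+=q-2(1-q)/N'$. Therefore

$$\Pr(\Omega_+)=\sqrt{\frac{N'}{2\pi}}\int e^{x^2+Ng(x,q)}\left(\frac{\Phi_2(x;q_+)}{\Phi_2(x;q)}\right)^{n_+}dx .$$

The last factor is at most $1$, and it tends to $e^{-x_0^2}$ as $(x,q)\to(x_0,0)$. By Lemma 1, the quantity $e^{-NF(q)}\Pr(\Omega_+)$ is bounded, and it tends to $(1+b)^{-1/2}$ when $q\to0$. The same holds for $\Omega_-$ with $-q$ in place of $q$.

The centered row sums, the centered column sums and the total of the block $V_+\times V_-$ are independent. Thus $\Omega_+$ and $\Omega_-$ are independent given the standard normal variable $T=\sum_{V_+}v_i/\sqrt{n_+n_-}$. If $f_\pm$ is the density of $T$ given $\Omega_\pm$, then

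$$p_2(q)=\Pr(\Omega_+)\Pr(\Omega_-)\int f_+f_-/\varphi. \tag{7}$$

Assume $n_+\ge n_-$. The function $f_+/\varphi$ is proportional to $\Pr(\Omega_+\mid T)$. It is even and log-concave, hence maximal at zero.

Given $x$ and $\Omega_+$, the variables $v_i/\sqrt{n_-}$, $i\in V_+$, are independent and symmetric. When $x\ge0$, their density is at least $\varphi(y)\Phi(-2|y|)$. Since $\Pr(x\ge0\mid\Omega_+)\ge1/2$, we get $\operatorname{Var}(T\mid\Omega_+)\ge c$. Hence $f_+(0)\le C$ and $f_+/\varphi\le C$, which proves the first assertion.

Now let $q\to0$. Given $\Omega_+$, the variable $x$ tends to $x_0$. An $\mathcal N(x_0,1)$ variable conditioned to be positive has variance $1-b$. By the central limit theorem and log-concavity, $f_+$ converges to the $\mathcal N(0,1-b)$ density, and so does $f_-$. As $f_+/\varphi$ is bounded, the integral in (7) tends to $(1-b^2)^{-1/2}$. With (3), this gives (6).

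For the last assertion, delete from $\Omega_\pm$ the constraints at the spins concerned. The preceding limits for $T$ are unchanged. Let $y_\pm$ be the normalized stabilities of these spins in $V_\pm$. Given the modified $\Omega_\pm$, they converge to independent $\mathcal N(x_0,1)$ variables, independent of $T$. The joint densities $f_\pm(y_\pm,T)$ are log-concave, so they converge too.

Given both modified events, the joint density is $f_+(y_+,T)f_-(y_-,T)/\varphi(T)$ divided by the corresponding integral in (7). Hence all coordinates of $y_+$ and $y_-$ are asymptotically independent $\mathcal N(x_0,1)$. Restore first the deleted constraints other than the $r$ chosen ones. The chosen stabilities then have a log-concave law with a normal limit, so their density converges uniformly. Restoring the remaining $r$ constraints finishes the proof. ∎

We can now compute $\mathbb EZ^2=2^N\sum_{n_+}\binom N{n_+}p_2(q)$. The terms with $n_+\le1$ or $n_-\le1$ contribute at most $(2N+2)\mathbb EZ$.

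For the other terms, $2^{-N}\binom N{n_+}\le e^{-NI(q)}$, with an additional factor $C/\sqrt N$ when $|q|\le1/2$. By (4), the terms with $|q|>K/\sqrt N$ are negligible as $K\to\infty$. Summing (6) over the remaining terms gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\longrightarrow\frac{e^{-b}}{\sqrt{(1-b^2)(1-2F''(0))}}=\frac{e^{-b}}{(1-b)\sqrt{1+b^2}}=e^{\sigma^2}. \tag{8}$$

**5. The number of minima.** We show that short cycles account for all of (8). Put $\bar Z=Z/\mathbb EZ$. For a union $\Gamma$ of vertex-disjoint cycles with $|\Gamma|$ edges, put $A_\Gamma=\prod_{ij\in\Gamma}A_{ij}$. These products are orthonormal and invariant under $A_{ij}\to s_is_jA_{ij}$. Hence $\mathbb E\bar ZA_\Gamma$ is the mean of $A_\Gamma$ under $\Pr_1$.

Shifting $A_{ij}$ shifts $\lambda_i$ and $\lambda_j$ by the same amount. Gaussian integration by parts therefore gives

$$\mathbb E\bar ZA_\Gamma=\frac1{p_1}\prod_{ij\in\Gamma}\left(\frac\partial{\partial\mu_i}+\frac\partial{\partial\mu_j}\right)\mathbb E\prod_i\Phi\left(x+\frac{\mu_i}{\sqrt{N'}}\right)\Bigg|_{\mu=0}.$$

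Each edge sends a derivative to one of its ends. Under $\Pr_1$ we have $x\to x_0$, so a vertex receiving $0$, $1$ or $2$ derivatives has limiting weight $1$, $x_0$ or $-x_0^2$. Consequently

$$\mathbb E\bar ZA_\Gamma=N^{-|\Gamma|/2}\bigl(t_\Gamma+o(1)\bigr),$$

where $t_\Gamma$ is a product over the cycles of $\Gamma$, and a cycle of length $k$ contributes

$$t_k=\operatorname{tr}\begin{pmatrix}x_0&-x_0^2\\1&x_0\end{pmatrix}^{k}=x_0^k\left[(1+\mathrm i)^k+(1-\mathrm i)^k\right].$$

Since $t_k^2=2b^k+(\mathrm ib)^k+(-\mathrm ib)^k$, we obtain

$$\sum_{k\ge3}\frac{t_k^2}{2k}=\sigma^2. \tag{9}$$

Put $\bar Z_K=\sum_{|\Gamma|\le K}N^{-|\Gamma|/2}t_\Gamma A_\Gamma$, including the empty graph. The number of graphs with $m_k$ cycles of length $k$ is asymptotic to $N^{|\Gamma|}\prod_k(2k)^{-m_k}/m_k!$. So $\mathbb E\bar Z_K^2$ and $\mathbb E\bar Z\bar Z_K$ have the same limit, and by (9) this limit increases to $e^{\sigma^2}$ with $K$. In view of (8),

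$$\lim_{K\to\infty}\lim_{N\to\infty}\mathbb E(\bar Z-\bar Z_K)^2=0. \tag{10}$$

The limit of $\bar Z_K$ is found as in [3]. In a nonzero mixed moment of cycle products, each edge occurs at least twice. The terms of leading order in $N$ have each vertex in exactly two cycles, so the cycles are matched in identical pairs. This is Wick's rule.

It follows that the sums $N^{-k/2}\sum_{k\text{-cycles}}A_\Gamma$ converge to independent variables $\zeta_k\sim\mathcal N(0,1/(2k))$. The sums over disjoint families differ from the corresponding Wick polynomials in these sums by $o(1)$ in $L^2$. Thus $\bar Z_K$ converges in law to a partial sum of the Wick expansion of

$$\exp\Bigl(\sum_{k\ge3}t_k\zeta_k-\sigma^2/2\Bigr).$$

Together with (10), this proves Theorem 1. ∎

The limit is almost surely positive. By Markov's inequality, any nonnegative random variable $Y$ therefore satisfies

$$\frac YZ\le\omega_N\frac{\mathbb EY}{\mathbb EZ}\quad\text{with high probability, whenever }\omega_N\to\infty. \tag{11}$$

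**6. Neighborhood of a minimum.** Under $\Pr_1$ the normalized stabilities have a positive density at zero. Flipping a few spins, or rounding the matrix, should then destabilize many weakly held spins. The difficulty is that the rounding errors are functions of the very matrix on which we have conditioned.

**Lemma 3.** *There is an absolute constant $\theta>0$ with the following property. If $\mathbf S$ is at distance $k\ge0$ from $\mathbf 1$ and $\ell:=\sqrt{k+N\Delta^2}\le\theta\sqrt N$, then*

$$\Pr\nolimits_1(\mathbf S\text{ is a minimum of }\varepsilon)\le Ce^{-c\ell\sqrt N}.$$

*Proof.* We may assume that $\ell\sqrt N$ is large. Let $D=\{j:s_j=-1\}$, and let $\lambda$ be the vector of stabilities of $\mathbf 1$. For $i\notin D$, the discretized stability of spin $i$ in $\mathbf S$ is $\lambda_i+Y_i$, where

$$Y_i=-2\sum_{j\in D}A_{ij}+\sum_js_je(A_{ij}).$$

Condition on $\lambda$, so that $A$ is again Gaussian. Let $U$ be a set of $n\le N/8$ indices outside $D$, which may depend on $\lambda$.

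*Step 1: the $Y_i$ are not small.* Assign to the indices $i\in U$ distinct partners $i'\notin U\cup D$. Choose $\lfloor N/4\rfloor$ disjoint triples of columns that avoid $U$ and the partners, cover $D$, and contain at most one element of $D$ each.

For each $i$ and each triple, consider the perturbations that add $w_j$ to $A_{ij}$ and subtract $w_j$ from $A_{i'j}$. Here $j$ runs over the triple and $\sum w_j=0$. These perturbations preserve $\lambda$, and they form mutually orthogonal planes in the space of matrices.

Condition also on the component of $A$ orthogonal to all these planes. The $Y_i$ become independent. Each is a constant plus a sum of independent terms, one for each triple.

- A triple meeting $D$ contributes a normal variable of fixed positive variance, plus a term bounded by $3\Delta/2$.
- Any other triple contributes a sum of three rounding errors. For small $\Delta$, two of them are nearly independent and uniform. They both exceed $3\Delta/8$ with probability at least $c$, and then the sum is at least $\Delta/4$. Likewise the sum is at most $-\Delta/4$ with probability at least $c$.

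So $Y_i$ has conditional variance at least $c\ell^2$. In each term, the fourth central moment is at most $C$ times the squared variance. The Paley–Zygmund inequality gives $|Y_i|\ge c\ell$ with conditional probability at least $c$. By independence, there is an absolute $\gamma\in(0,1)$ with

$$\Pr\Bigl(\sum_{i\in U}|Y_i|<\gamma n\ell\ \Big|\ \lambda\Bigr)\le e^{-cn}. \tag{12}$$

*Step 2: choice of $U$.* Use the description of $\Pr_1$ in Section 3, with $x\in[0,1]$. Outside an event of probability $Ce^{-c\ell\sqrt N}$, the following hold:

- there is a set $U$ as above, with $n\ge c\ell\sqrt N$, on which $\lambda_i\le\gamma\ell/5$;
- $\sum_j\lambda_j\le CN^{3/2}$;
- $\sum_{j\in D}\lambda_j\le\gamma\ell N'/100$.

The first is a binomial estimate, and the others are sub-Gaussian estimates. In the third, the mean is at most $2k\sqrt N\le2\theta\ell N$ and the variance parameter is at most $CkN\le C\ell^2N$. For small $\theta$, it therefore fails with probability at most $e^{-cN}$.

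*Step 3: the $Y_i$ nearly cancel.* The conditional mean of $A_{ij}$ is

$$M_{ij}=\frac{\lambda_i+\lambda_j}{N'}-\frac{\sum_l\lambda_l}{(N-1)N'} .$$

For $i\in U$ this gives $\sum_{j\in D}|M_{ij}|\le\gamma\ell/100+C\theta\ell$ and $\sum_j|M_{ij}|\le C\sqrt N$.

Split the elements of $A$ into four classes according to $i+j\bmod4$. The row-sum functionals have Gram matrix at least $N'\,\mathrm{Id}$, and a class has at most $N/4+1$ elements in each row. So a unit vector supported on a class projects onto their span with squared length at most $(N/2+2)/N'\le3/4$.

Within a class, the conditional covariance thus lies between $\frac14\mathrm{Id}$ and $\mathrm{Id}$. We can write its elements as $A'_{ij}+A''_{ij}$, where $A'$ is Gaussian with covariance at most $\mathrm{Id}$, and the $A''_{ij}\sim\mathcal N(0,1/4)$ are independent of each other and of $A'$.

The convolution of $e$ with a centered normal law of variance at least $1/4$ is odd. Its Fourier series shows that its derivative is bounded by $Ce^{-c/\Delta^2}\le C\Delta^2$. This has two consequences.

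First, $|\mathbb E(e(A_{ij})\mid\lambda)|\le C\Delta^2|M_{ij}|$. Since $\Delta^2\sqrt N\le\theta\ell$, we get $|\mathbb E(Y_i\mid\lambda)|\le\gamma\ell/4$ for small $\theta$.

Second, the rounding errors of one class contribute to $\sum_UY_i$ a term with sub-Gaussian fluctuations, of variance parameter $CnN\Delta^2$. This follows from Hoeffding's inequality given $A'$ and from Gaussian concentration in $A'$. The linear part of $\sum_UY_i$ is normal with variance at most $4nk$. Hence

$$\Pr\Bigl(\sum_{i\in U}Y_i>\gamma n\ell/2\ \Big|\ \lambda\Bigr)\le Ce^{-cn}. \tag{13}$$

Outside the events in (12) and (13), the negative parts of the $Y_i$ sum to at least $\gamma n\ell/4$. Some $i\in U$ then has $\lambda_i+Y_i\le\gamma\ell/5-\gamma\ell/4<0$. ∎

Let $Z_0$ be the number of common minima of $E$ and $\varepsilon$. Let $Z_1$ be the number of pairs consisting of a minimum of $E$ and a minimum of $\varepsilon$ at distance between $1$ and $\delta N$.

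We have $\ell\sqrt N\ge(\sqrt{kN}+N\Delta)/2$. For $1\le k\le\delta N$ and small $\delta$, we also have $\ln\binom Nk\le\sqrt\delta\,\ln(e/\delta)\sqrt{kN}$. Choosing $\delta$ and $\Delta_0$ small and summing Lemma 3 over $\mathbf S$, we obtain

$$\mathbb EZ_0\le Ce^{-cN\Delta}\,\mathbb EZ,\qquad \mathbb EZ_1\le Ce^{-c\sqrt N-cN\Delta}\,\mathbb EZ. \tag{14}$$

By (11), the second bound proves Theorem 3(b), and with $\Delta=0$ it proves Theorem 2. The first bound proves Theorem 3(a) when $N\Delta\to\infty$.

**7. Survival of a minimum.** Passing to subsequences, it remains to prove Theorem 3(a) when $\Delta>0$ and $N\Delta\to\tau<\infty$. Take two configurations with $|q|\le N^{-1/3}$ and work under $\Pr_2$.

Condition on all $2N$ stabilities, or equivalently on the sums $u_i,v_i$. This imposes $O(N)$ linear conditions on each of three blocks, and each block has order $N^2$ elements. By symmetry within a block, the projection onto these conditions has diagonal elements $O(1/N)$. Any fixed number of distinct elements of $A$ therefore have conditional covariance $\mathrm{Id}-O(1/N)$.

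By Poisson summation, their rounding errors have joint density

$$1+O\bigl(e^{-c/\Delta^2}\bigr) \tag{15}$$

relative to independent uniform variables on $[-\Delta/2,\Delta/2]$, whatever the conditional means. The error in (15) is smaller than every power of $N$.

Choose $r$ distinct stabilities. Rounding changes each of them by a sum of $N-1$ errors with signs. The sign vectors of different sums have normalized inner products $O(|q|+1/N)$. Divide these sums by $\Delta\sqrt{N/12}$. By (15), all their conditional mixed moments converge to those of independent standard normal variables, uniformly in the conditioning.

Measure the chosen stabilities in the same unit. By Lemma 2, their density in this unit is at most $C_r\Delta^r$, and it is asymptotic to $(x_0\Delta/\sqrt{12})^r$ on bounded sets. The moment bounds permit dominated convergence. So the probability that rounding makes all $r$ stabilities negative is

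$$(1+o(1))\left(\frac{x_0\Delta}{\sqrt{12}}\int_0^\infty\Phi(-z)\,dz\right)^r=(1+o(1))(\kappa\Delta)^r, \tag{16}$$

uniformly in their choice.

By the method of factorial moments, the numbers of destabilized spins in the two configurations converge to independent Poisson variables of mean $\kappa\tau$. Each configuration thus survives with probability tending to $w=e^{-\kappa\tau}$, and both survive with probability tending to $w^2$.

Expand $\mathbb E(Z_0-wZ)^2$ as a sum over pairs of configurations. Each pair with $|q|\le N^{-1/3}$ contributes $o(p_2(q))$, uniformly. By Section 4, the other pairs contribute $o((\mathbb EZ)^2)$ in total. Hence $\mathbb E(Z_0-wZ)^2=o((\mathbb EZ)^2)$, and (11) gives $Z_0/Z\to w$ in probability. This completes the proof of Theorem 3. ∎

**8. Minima of the discretized functional.** By (14), for a fixed step at most $e^{(\alpha-c\Delta)N}$ minima of $\varepsilon$ lie within $\delta N$ of a minimum of $E$, with high probability. Theorem 4 therefore follows from the next lemma. In its proof, constants may depend on $\Delta$.

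**Lemma 4.** *For fixed $\Delta>0$, with high probability $\varepsilon$ has at least $e^{\alpha N-o(N)}$ minima.*

*Proof.* We first find many approximate minima, and then make some of them exact using a small reserve of randomness. Put $L=\ln N$, $\eta=L^{-6}$ and $p=L^{-14}$.

Choose $\beta>0$ so that a ball of radius $\beta N$ contains at most $e^{\alpha N/4}$ configurations. Let $\pi$ be the law of the integer $a_{ij}/\Delta$. Let $\chi$ be the indicator of an interval $[-K,K]$ of $\pi$-measure at least $1-\beta/4$.

We realize $a/\Delta$ as $X+\xi$, independently for the different elements. The element $X_{ij}$ has law

$$\pi_0(k)=\pi(k)-p\bigl(\chi(k-1)+\chi(k+1)-2\chi(k)\bigr).$$

Given $X_{ij}=k$, the element $\xi_{ij}$ equals $1$ or $-1$ with probability $p\chi(k)/\pi_0(k)$ each, and $0$ otherwise. For large $N$ these are probability laws, and the sum has law $\pi$.

With high probability $\|X\|\le C\sqrt N$, and each row of $X$ has at most $\beta N/2$ elements outside $[-K,K]$. Put $y_i=s_i(X\mathbf S)_i/\sqrt N$.

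*Step 1: approximate minima.* Choose a smooth function $0\le\psi\le L^{60}$, with its first three derivatives bounded by a power of $L$, such that

- $\psi=L^{60}$ outside $(-\eta,L)$, and $\psi\ge L^5$ on $(-\infty,\eta]$;
- $\psi\le L^5$ on $[0,2\eta]$, and $\psi=0$ on $[2\eta,L/2]$.

Let $W=\ln\sum_{\mathbf S}\exp\bigl(-\sum_i\psi(y_i)\bigr)$.

Suppose first that $X$ is replaced by a Gaussian matrix with the same variance. Under $\Pr_1$, the mean of $\sum_i\psi(y_i)$ is then $O(N/L)$. By (11) and Theorem 1, $W\ge\alpha N-o(N)$ with high probability.

The $r$-th derivative of $W$ in one matrix element is $O(N^{-r/2}L^C)$ for $r\le3$. The Efron–Stein inequality gives $\operatorname{Var}W\le NL^C$ for both matrices. Replacing the elements one at a time and applying Taylor's formula shows that the two means differ by at most $\sqrt NL^C$. Hence $W\ge\alpha N-o(N)$ with high probability for $X$ as well.

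Configurations with $\sum\psi(y_i)>N$ contribute less than $1$ to $e^W$. So there are at least $e^{\alpha N-o(N)}$ configurations with

$$\#\{i:y_i\le\eta\}\le NL^{-5},\qquad \#\{i:y_i\notin(-\eta,L)\}\le NL^{-60}. \tag{17}$$

*Step 2: removal of large violations.* In each such configuration, flip spins with $y_i<-L^{20}$, one at a time, until none remain. Each flip increases $\mathbf S\cdot X\mathbf S/\sqrt N$ by at least $4L^{20}$, so there are at most $CNL^{-20}$ flips. The resulting map is at most $e^{o(N)}$-to-one. It changes $X\mathbf S/\sqrt N$ by a vector of squared length at most $CNL^{-20}$.

For the new configuration, put

$$B=\{i:y_i\le\eta/2\},\qquad h_i=\left\lceil\frac{\max(-y_i,0)+\eta}{\sqrt p}\right\rceil\quad(i\in B).$$

Then $|B|\le2NL^{-5}$ and $L\le h_i\le L^{28}$. Treating separately the second exceptional set in (17), the flipped spins, and the other spins gives

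$$\sum_{i\in B}h_i^2\le CL^{14}\left(L^{40}NL^{-60}+L^2NL^{-20}+\eta^2|B|\right)=o(N). \tag{18}$$

There are only $e^{o(N)}$ possibilities for $B$ and $(h_i,s_i)_{i\in B}$. Fix a family of at least $e^{\alpha N-o(N)}$ configurations sharing these data. It depends only on $X$.

*Step 3: spins outside $B$.* Condition on $X$. By Bernstein's inequality, a sum of elements of one row of $\xi$ with fixed signs exceeds $\eta\sqrt N/5$ in modulus with probability at most $2e^{-cL^2}$.

The sums $\sum_{j\in B}\xi_{ij}s_j$ are common to the whole family, and with high probability all of them obey this bound. Reveal $\xi$ on $B^c\times B^c$. By Markov's inequality, with high probability at least half of the family also obey the bound for every sum $\sum_{j\notin B}\xi_{ij}s_j$ with $i\notin B$. Keep these configurations.

In them, all spins outside $B$ are stable for $X+\xi$. A spin $i\in B$ is stable too if

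$$s_i\sum_{j\notin B}\xi_{ij}s_j\ge h_i\sqrt{pN}. \tag{19}$$

*Step 4: spins in $B$.* Reveal the independent rows $(\xi_{ij})_{j\notin B}$, $i\in B$, in turn, keeping the configurations that satisfy (19). Put $r=\lceil\exp(C_1h_i^2)\rceil$ with a large constant $C_1$. We claim that if the current family has at least $e^{\alpha N/2}$ members, then a fraction at least $1/(2r)$ is kept, except with probability $Ce^{-cL^2}$.

Draw $r$ independent uniform members of the family, and note that $\ln r\le L^{57}$. Except with probability $e^{-\sqrt N}$, the following hold: the members are pairwise at least $\beta N$ apart, the row has at most $CpN$ nonzero elements, and every two members differ in at least $cpN$ of those positions. Given the positions, the nonzero elements are independent random signs.

We use the Sudakov minoration for random signs [4]. It states that if $r$ vectors with coordinates bounded by $1$ are pairwise at Euclidean distance at least $u$, then the expected maximum of their signed sums is at least $c\min(u\sqrt{\ln r},u^2)$.

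For large $C_1$, the expected maximum of the left side of (19) over the sample is therefore at least $2h_i\sqrt{pN}$. By the bounded differences inequality, some member of the sample satisfies (19), except with probability $e^{-ch_i^2}\le e^{-cL^2}$.

On the other hand, whenever the fraction satisfying (19) is below $1/(2r)$, the whole sample fails with conditional probability at least $1/2$. This proves the claim.

By (18), the total loss over all $i\in B$ is a factor $e^{o(N)}$. So the size requirement holds throughout, and with high probability $e^{\alpha N-o(N)}$ configurations remain. All of them are minima of $\varepsilon$. ∎

**9. Discussion of the results.** The largest element of $A$ is $(2+o(1))\sqrt{\ln N}$ with high probability, so a step $\Delta$ corresponds to $m\approx2\sqrt{\ln N}/\Delta$. By Theorem 3, rounding preserves almost all minima when $m\gg N\sqrt{\ln N}$. When $m\ll N\sqrt{\ln N}$ and $\Delta\le\Delta_0$, almost none is reproduced even to within $\delta N$ spins. The precision required is $(1+o(1))\log_2N$ bits per element, whether the minima are to be reproduced exactly or to within this distance.

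The exponent $\alpha$ of the mean number of minima goes back to Tanaka and Edwards [5] and Bray and Moore [6]. It was proved by Addario-Berry, Devroye, Lugosi and Oliveira [7]. Second moments for states with a prescribed stability margin were used by Minzer, Sah and Sawhney [8] and by Dandi, Gamarnik and Zdeborová [9] to find the largest possible margin. McKenna and Wu [10] study the growth rate of the number of minima in a wider class of models, and their stability under perturbation of the disorder. To our knowledge, the limit law in Theorem 1 and the isolation in Theorem 2 are new. Knowing the growth rate of $Z$ would not suffice for our proofs of Theorems 2 and 3, since the saving in (14) can be as small as $e^{-c\sqrt N}$.

The closest results concern the binary perceptron. Isolation of typical solutions was proved for the symmetric model by Perkins and Xu [11] and by Abbe, Li and Sly [12], and for general models by Gong and Li [13]. A similar structure was predicted for related graph partition problems in [14].

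The passage from a lognormal limit to isolation is the scheme of [12], and the cycle expansion is that of Aizenman, Lebowitz and Ruelle [3]. The last step of Lemma 4 adapts Talagrand's method of adding one perceptron constraint at a time [15]. In the perceptron, the constraints are independent. In (1), every matrix element enters two constraints and also determines its own rounding error. Sections 4, 6 and 7 deal with these dependences.

The theorems assume Gaussian elements with zero mean and no external field. Theorem 4 is proved only for a fixed step, and we have not computed $\delta$ or $\Delta_0$.

The results also concern almost all minima, which need not include the ones an algorithm selects. By Section 3 and (11), a typical minimum has depth $-2E/N^{3/2}\to2x_0\approx1.01$, whereas the descent in [1] reaches a depth of about $1.37$. Simulations show that the endpoints of descent have unusually few weakly held spins [16]. Our results therefore do not contradict the experiments of [1]. They show that a distance $d/N$ that vanishes as the grid is refined is possible only for a vanishing fraction of the minima, until the step is of order $1/N$.
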